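# When Add-On Regimes Are Identified Despite Unmeasured Common Causes of Treatment Decisions

Claude

*Autonomous unpublished manuscript*

## Abstract

An add-on regime overrides some treatment decisions and leaves the others to the physician. The extended g-formula for such a regime can fail when the decisions share an unmeasured cause, such as a prescribing preference. We give conditions under which the regime is still identified from finite follow-up, whatever the distribution of that cause. Throughout, the cause is time-invariant and acts directly only on treatment, and covariates take finitely many values with full support.

First, we let each patient have an individual, time-homogeneous rule for a binary treatment. Every regime that overrides only toward level $j$ is identified if receiving $j$ resets the rule's memory and the cohort starts at $j$. Among variable-length Markov rules that depend on past treatment, both conditions are necessary for the add-on regime. For first-order rules we characterize all identified regime contrasts, and show that randomizing only the first decision identifies every regime that depends on natural treatment values.

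Second, we consider a random intercept added to a known, arbitrary function of time and history. All regimes are identified for every such function if and only if the link is logistic. If the function depends only on the current covariates and finitely many past treatments, it is itself identified from sufficiently long follow-up.

## 1 Introduction

A clinical guideline seldom dictates every decision. It may require a nonsteroidal anti-inflammatory drug (NSAID) with each opioid prescription and say nothing about NSAIDs at other times. Stoltenberg et al. (2025) formalized such guidelines as *add-on regimes* and used them to define opioid-sparing effects. They are examples of regimes that depend on the natural value of treatment (Richardson and Robins, 2013; Young et al., 2014; Díaz et al., 2023).

To evaluate these regimes, one must predict what a physician does after being overridden. The extended g-formula takes this prediction from physicians who made the imposed choice voluntarily. The prediction can be wrong if successive decisions share an unmeasured cause, even one with no direct effect on outcomes. Stoltenberg et al. (2025, Figure 2) point out this violation, and recent general theory excludes it by assumption (Díaz et al., 2026, Assumption 2). Yet lasting prescribing preferences are common enough to serve as instruments (Brookhart et al., 2006).

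The causal graph alone does not identify the effect, so graphical algorithms (Sani et al., 2020) offer no remedy. An experimental remedy is a trial with a usual-care option at every time point (Laurendeau et al., 2026), which also accommodates unmeasured causes of outcomes.

We show that the violation can be overcome without such a trial. We assume that the unmeasured cause is time-invariant and acts directly only on treatment, and that covariates take finitely many values with full support. The distribution of the cause and the dynamics of the covariates and outcomes are otherwise unrestricted.

Our main results allow each patient an individual, time-homogeneous rule for a binary treatment. If the imposed treatment resets the rule's memory and the cohort starts on that treatment, the regime is identified by cutting and splicing observed histories (Theorem 1). Within variable-length Markov models, these conditions cannot be weakened (Theorem 2). For first-order rules in an untreated cohort, the only obstacle is the behavior of a patient who would never start treatment voluntarily (Theorem 3). It disappears among new users, after a single randomized decision, or under a common odds ratio for previous treatment (Corollary 1).

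We then allow known but arbitrary dependence on time and history, and restrict the heterogeneity to a random intercept. The logistic link identifies every regime, and no other link does so for all forms of dependence (Theorems 4 and 5). For time-homogeneous rules with finite memory, the dependence need not be known (Corollary 2).

The closest earlier work concerns heterogeneity and state dependence in panel data (Heckman, 1981). Browning and Carro (2014) study binary Markov chains with unrestricted heterogeneity, and units that never switch are a familiar obstacle to identification (Chernozhukov et al., 2013). The splicing argument builds on the exchangeability of excursions in mixtures of Markov chains (Diaconis and Freedman, 1980).

In dynamic logit models, Aguirregabiria and Carro (2021), Dobronyi et al. (2021) and Dano (2023) identify average transition probabilities and related multi-period quantities. Corollary 1(iii) and Theorem 4 use the same algebraic feature of the logit. They extend it to the full law of natural treatments under repeated overrides. Theorem 5 is an analogue, for regime effects, of Chamberlain's (2010) characterization of the logit for slope parameters. To our knowledge, Theorems 1–3 have no counterpart in either literature.

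Sections 2 and 3 introduce the data and the estimand. Section 4 treats unrestricted heterogeneity, and Section 5 unrestricted history dependence. Section 6 comments on estimation, Section 7 gives an example, and Section 8 discusses limitations. The proofs are in Appendix A.

## 2 Observed Data

At times $k=0,\dots,K$ we observe $X_k=(L_k,Y_k)$ and then $A_k$. Here $L_k$ denotes covariates, $Y_k\ge0$ the opioid dose, and $A_k\in\{0,1\}$ NSAID treatment. We refer to all of $X_k$ as the covariates. They lie in a finite set $\mathcal X$ that contains values with $y=0$ and values with $y>0$. Overbars denote histories from time 0. There is no censoring and there are no competing events.

All statements are conditional on baseline characteristics and on the recorded treatments $A_{-1},A_{-2},\dots$ before time 0. The law of the unmeasured variable may depend on these in any way.

**Assumption 1 (Unmeasured cause of treatment only).** An unmeasured variable $U$ is drawn once for each patient. Given the past covariates $\bar x_{k-1}$ and the treatments $\bar b_{k-1}$ actually received, $X_k$ is drawn from a kernel $q_k(x_k\mid\bar x_{k-1},\bar b_{k-1})$. The natural treatment is then drawn from a kernel $\pi_k(a_k\mid\bar x_k,\bar b_{k-1},U)$. All draws use independent errors, and an intervention changes only the treatment received.

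We call $\pi$ the *prescribing rule*. Assumption 1 extends Figure 2(i) of Stoltenberg et al. (2025) to many time points. Under it, static and conventional dynamic regimes are identified by the usual g-formula. It would be violated by unmeasured pain that affects both NSAID and opioid use.

**Assumption 2 (Positivity).** All values of $q_k$ and $\pi_k$ are strictly positive.

Our formulas are written in terms of products of observed propensities,

$$
G(\bar x_k,\bar b_k)=\prod_{t=0}^kP(A_t=b_t\mid\bar X_t=\bar x_t,\bar A_{t-1}=\bar b_{t-1}).
$$

## 3 Defining the Add-On Effect

A *regime* $g$ is a sequence of known kernels $g^{(k)}(b_k\mid\bar x_k,\bar a_k,\bar b_{k-1})$. It assigns treatment $b_k$ using the covariates, the natural treatments $\bar a_k$, and the earlier assignments. Regimes may therefore be randomized and may depend on the whole natural treatment history.

**Definition 1.** The *add-on-$j$ regime* $g_j$ assigns $b_k=j$ if $y_k>0$ and $b_k=a_k$ if $y_k=0$. More generally, a regime is *directed toward $j$* if it always assigns $b_k\in\{a_k,j\}$.

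For example, withholding treatment the first time it is indicated (Díaz et al., 2026) is directed toward 0. The add-on effect at time $k$ is

$$
\Delta_k=E[Y_k^{g_1}]-E[Y_k^{g_0}],
$$

and the opioid-sparing effect is $\sum_{k=1}^K\Delta_k$.

A quantity is *identified* in a model if members of the model with the same observed law give it the same value. We call a regime identified if the law under that regime of the covariates through time $K$, jointly with the natural and assigned treatments through time $K-1$, is identified. Define

$$
N(\bar a_k\mid\bar x_k,\bar b_k)=E\Big[\prod_{t=0}^k\pi_t(a_t\mid\bar x_t,\bar b_{t-1},U)\Big].\tag{1}
$$

**Lemma 1.** Under Assumptions 1 and 2, the kernels $q_k$ are identified and

$$
N(\bar b_k\mid\bar x_k,\bar b_k)=G(\bar x_k,\bar b_k).\tag{2}
$$

The probability of $(\bar x_{k+1},\bar a_k,\bar b_k)$ under a regime $g$ is

$$
N(\bar a_k\mid\bar x_k,\bar b_k)\prod_{t=0}^{k+1}q_t(x_t\mid\bar x_{t-1},\bar b_{t-1})\prod_{t=0}^kg^{(t)}(b_t\mid\bar x_t,\bar a_t,\bar b_{t-1}).\tag{3}
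$$

The task is thus to recover $N$ when natural and assigned treatments differ. The extended g-formula replaces $N$ in (3) by $\prod_tP(A_t=a_t\mid\bar x_t,\bar b_{t-1})$. In doing so, it treats an imposed treatment as evidence about $U$.

## 4 Identifying Effects Under Unrestricted Heterogeneity

### 4.1 Identification Assumptions

A *word* is a finite sequence, written with its oldest entry first.

**Assumption 3 (Reset at $j$).** $A_{-1}=j$, and for some unknown function $\lambda$,

$$
\pi_k(j\mid\bar x_k,\bar b_{k-1},u)=\lambda\big((x_{r+1},\dots,x_k),u\big),
$$

where $r\ge-1$ is the last time before $k$ at which $j$ was received.

For $j=0$, the cohort starts untreated. Each decision may depend on the current covariates, on the duration of the current NSAID course, and on all covariates during that course. This dependence may differ arbitrarily between patients. Assumption 3 excludes direct effects of earlier courses and of time since baseline on prescribing. Such effects on covariates and outcomes remain allowed.

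To assess whether the assumption can be weakened, we use variable-length Markov models (Bühlmann and Wyner, 1999). These include Markov models of every order.

**Definition 2.** A *context tree* is a finite set $\mathcal T$ of binary words such that every sufficiently long treatment history has exactly one suffix in $\mathcal T$. That suffix is its *context*. The *$\mathcal T$-model* consists of Assumptions 1 and 2 together with

$$
\pi_k(1\mid\bar x_k,\bar b_{k-1},U)=\theta_{x_k,c_k},
$$

where $c_k$ is the context of the treatments received before time $k$. The patient's vector $\theta=\theta(U)$ has an arbitrary law on $(0,1)^{\mathcal X\times\mathcal T}$.

The tree is *trivial* if it consists of the empty word. It *resets at $j$* if $j$ occurs in its words only as the oldest entry. The *first-order model* has $\mathcal T=\{0,1\}$.

For the trivial tree, $N(\bar a_k\mid\bar x_k,\bar b_k)=G(\bar x_k,\bar a_k)$, so every regime is identified. The difficulty arises when past treatment and $U$ both matter.

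### 4.2 Identification Results

Given covariate words $v_1,\dots,v_r$, discard the empty ones and concatenate the rest. Attach treatment $j$ to the last position of each word and $1-j$ to all other positions. Write $\langle v_1,\dots,v_r\rangle$ for the value of $G$ at this history, with value 1 if all the words are empty.

Now take a history $(\bar x_k,\bar a_k,\bar b_k)$ with $b_t\in\{a_t,j\}$ for all $t$. Cut $\bar x_k$ after each time with $b_t=j$. This gives nonempty words $w_1,\dots,w_r$, called *spells*. A spell is *complete* if the natural treatment at its last time is $j$, and *interrupted* otherwise.

**Theorem 1 (Splicing formula).** Under Assumptions 1–3, every such history with $k\le K$ satisfies

$$
N(\bar a_k\mid\bar x_k,\bar b_k)=\sum_{v_1,\dots,v_r}(-1)^{n(v)}\langle v_1,\dots,v_r\rangle.\tag{4}
$$

Here $v_i=w_i$ for a complete spell. For an interrupted spell, $v_i$ ranges over all prefixes of $w_i$, including the empty word and $w_i$ itself. The number $n(v)$ counts the interrupted spells with nonempty $v_i$.

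Consequently, every regime directed toward $j$ is identified. For $g_j$, the equation in Assumption 3 is needed only for words that contain no opioid administration.

No spliced history is longer than the original, so no additional follow-up is needed. Nor does the formula require the law of $U$ to be identified.

For the converse, a *randomized run-in* means a trial in the same population that randomizes treatment during a fixed initial period, without recording natural values. Usual care follows for a finite time.

**Theorem 2 (Necessity).** Let $\mathcal T$ be nontrivial. In the $\mathcal T$-model, $g_j$ is identified for every $K$ if and only if $\mathcal T$ resets at $j$ and $A_{-1}=j$.

If either condition fails, there are a time $k$ and covariate kernels for which $\Delta_k$ is not identified for any finite $K\ge k$. Identification then fails at every law of $\theta$ with a density bounded away from zero on some open ball. If $\mathcal T$ does not reset at $j$, it still fails after adding any finite number of randomized run-ins.

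Stronger positivity does not help. The failure occurs even if all prescribing probabilities lie between 0.49 and 0.51.

The add-on effect involves both $g_0$ and $g_1$. The only nontrivial tree that resets at both levels is the first-order tree, and for it we can describe everything that is identified. Take $A_{-1}=0$; the other case follows by exchanging the treatment labels. Write

$$
\alpha_x=1-\theta_{x,0},\qquad\beta_x=\theta_{x,1}
$$

for the probabilities of remaining untreated and of remaining treated.

By (1) and (3), any regime probability, mean or linear contrast has the form $E[f(\alpha,\beta)]$. Here $f$ is a polynomial of degree at most $K$ whose coefficients are determined by the identified kernels $q_k$. Put

$$
f^*(\beta)=f(\mathbf 1,\beta).
$$

This is the value of the estimand for a patient who never starts treatment voluntarily.

**Theorem 3 (First-order rules).** In the first-order model with $A_{-1}=0$, let $f$ be a polynomial of degree at most $K+1$. Then $E[f(\alpha,\beta)-f^*(\beta)]$ is identified. The expectation $E[f(\alpha,\beta)]$ is identified if and only if $f^*$ is constant.

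**Corollary 1.** In the first-order model with $A_{-1}=0$, every regime, and hence the opioid-sparing effect, is identified in each of the following settings:

1. **(i)** From the observational data, among new users, meaning patients whose natural treatment at time 0 is 1.
2. **(ii)** In the whole population, from a trial that randomizes treatment at time 0 and observes usual care at times $1,\dots,K$.
3. **(iii)** In the whole population, from the observational data, if $K\ge2$ and the unknown odds ratios
$$
\gamma_x=\frac{\alpha_x\beta_x}{(1-\alpha_x)(1-\beta_x)}
$$
do not vary between patients.

Part (ii) says that a point-treatment trial identifies sustained regimes, although no natural value is ever recorded at an override. By Theorem 2, this is false for every tree containing a word of length two or more. In part (iii), the probabilities $\alpha_x$ may still vary arbitrarily between patients and across covariate values.

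Theorem 3 also gives bounds when $f^*$ is not constant. Suppose $\ell\ge1$ and $\deg f+\ell\le K+1$. Then $E[f-\alpha_x^\ell f^*]$ is identified, and the remainder lies between $E[\alpha_x^\ell]\inf f^*$ and $E[\alpha_x^\ell]\sup f^*$. The factor $E[\alpha_x^\ell]$ is the value of $G$ for $\ell$ untreated periods at covariate value $x$. We do not claim that these bounds are sharp.

## 5 Identifying Effects Under Unrestricted History Dependence

After an injury, prescribing may change with time and depend on the distant past. We now allow this, at the price of one-dimensional heterogeneity. In Assumption 4 and Theorem 4, treatment may be a dose in $\{0,\dots,J\}$. Lemma 1 holds unchanged.

**Assumption 4 (Random intercept on the odds scale).** $U$ is real-valued, and for known positive functions $\omega_k$,

$$
\pi_k(a\mid\bar x_k,\bar b_{k-1},u)\ \propto\ \omega_k(a\mid\bar x_k,\bar b_{k-1})\,e^{ua},\qquad a=0,\dots,J.
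$$

For binary treatment, this says $\operatorname{logit}\pi_k(1\mid\cdot)=u+\eta_k(\bar x_k,\bar b_{k-1})$ with a known index $\eta$. The law of $U$ is arbitrary.

**Theorem 4 (Recursive formula).** Under Assumptions 1, 2 and 4, every regime is identified. Explicitly, fix $(\bar x_K,\bar b_K)$, abbreviate $\omega_t(a)=\omega_t(a\mid\bar x_t,\bar b_{t-1})$, and put $s_k=\sum_{t<k}b_t$. Then

$$
N(\bar a_k\mid\bar x_k,\bar b_k)=M_k(a_0+\dots+a_k)\prod_{t=0}^k\omega_t(a_t),\tag{5}
$$

where the numbers $M_k(0),\dots,M_k(J(k+1))$ are determined by $M_{-1}(0)=1$ and

$$
M_k(s_k+a)=\frac{G(\bar x_k,(\bar b_{k-1},a))}{\omega_k(a)\prod_{t<k}\omega_t(b_t)},\qquad a=0,\dots,J,\tag{6}
$$

$$
M_{k-1}(r)=\sum_{a=0}^J\omega_k(a)M_k(r+a),\qquad r=0,\dots,Jk.\tag{7}
$$

The propensities along one assigned history therefore determine $N$ for every sequence of natural treatments. This property singles out the odds scale.

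**Theorem 5 (Only the logistic link).** Let treatment be binary, and let Assumptions 1 and 2 hold with $\pi_k(1\mid\cdot)=F(u+\eta_k(\cdot))$. Suppose $F$ is a known continuous, strictly increasing distribution function on $\mathbb R$, the index $\eta$ is known, and the law of $U$ is unrestricted. If $F$ is not logistic up to location and scale, there are an index and covariate kernels for which $\Delta_2$ is not identified for any finite $K\ge2$.

An unknown index can be varied in a sensitivity analysis. It can also be learned from the data when the rule is stable.

**Corollary 2.** Let Assumptions 1 and 2 hold with binary treatment and

$$
\operatorname{logit}\pi_k(1\mid\bar x_k,\bar b_{k-1},u)=u+\eta(x_k,b_{k-m},\dots,b_{k-1}),
$$

where $m\ge1$ is known and $\eta$ is unknown. If $K+1\ge3\cdot2^m$, every regime is identified from the observational data.

This length of follow-up is sufficient but need not be minimal. For $m=1$, three decisions suffice by Corollary 1(iii). Honoré and Weidner (2020) give moment conditions for parametric indices in shorter panels.

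## 6 Estimation

For fixed $K$, each identifying formula above is a rational function of the observed cell probabilities. Its denominators are positive under Assumption 2. Substituting empirical frequencies therefore gives consistent, asymptotically normal estimators at the usual root-$n$ rate, by the delta method.

The formulas have signed coefficients and may use rare histories, so the variance can be large for long follow-up. We make no claim of efficiency.

Assumption 3 has testable implications. By (9) below, $\langle v_1,\dots,v_r\rangle$ does not depend on the order of its arguments. For $j=0$ and constant covariates, for instance, the treatment sequences 010 and 100 must have the same value of $G$.

## 7 Example: A Spurious Opioid-Sparing Effect

Let $K=2$ and $A_{-1}=0$, with binary opioid doses and no other covariates. Let $Y_0$ and $Y_1$ be fair coin flips, each independent of the past, and let

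$$
P(Y_2=1\mid\text{past})=0.5+0.07A_0-0.4A_1(1-Y_1).
$$

Half the patients start NSAIDs with probability 0.1 and continue with probability 0.25. For the other half, these probabilities are 0.75 and 0.9. The odds ratio for previous treatment is 3 in both groups.

Here $\Delta_1=0$ and $\Delta_2=(0.07-0.2\,d)/2$. The quantity $d$ is the effect of assigning NSAIDs at time 0 on the probability of natural NSAID use at time 1.

| | Use after assignment to 1 | Use after assignment to 0 | $\Delta_2$ |
|---|---|---|---|
| Truth | 0.575 | 0.425 | $+0.020$ |
| Extended g-formula | 0.824 | 0.241 | $-0.023$ |

The extended g-formula reports an opioid-sparing effect, although adding NSAIDs increases opioid use.

The results of Section 4 recover the truth from the same observed law. Suppressing covariates, splicing gives $G(1)=0.425$ for use after assignment to 0. The formulas in the proof of Corollary 1(iii) give

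$$
\gamma=\frac{G(011)}{G(101)}=\frac{0.095625}{0.031875}=3,\qquad G(11)+\gamma\,G(10)=0.35+3(0.075)=0.575,
$$

which is the probability of use after assignment to 1.

## 8 Discussion

Unmeasured common causes of treatment decisions need not prevent the identification of add-on effects. Their absence can be replaced by an assumption about how decisions are made. Since the source of the difficulty is a lasting preference, it is natural to ask whether the same prescribing rule operates throughout follow-up. Theorems 1–3 show what that stability provides.

Three limitations remain. First, we do not address unmeasured confounding of treatment and outcome. Second, under unrestricted heterogeneity, observational data alone generally do not identify the add-on effect in the whole population. Theorem 2 shows that this is unavoidable, and Corollary 1 gives three ways to proceed. Third, splicing requires the rearranged covariate histories to be possible. This excludes irreversible covariates from the present formulation.

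## Appendix A: Proofs

For a history $(\bar x_k,\bar b_k)$, call $u\mapsto\prod_{t\le k}\pi_t(b_t\mid\bar x_t,\bar b_{t-1},u)$ its *path function*.

### A.1 Proof of Lemma 1

Given $U$, the probability of a history under $g$ is the product of its $q$, $\pi$ and $g$ factors. Only the $\pi$ factors involve $U$, so averaging gives (3).

Without intervention, $(\bar x_k,\bar b_k)$ has probability $N(\bar b_k\mid\bar x_k,\bar b_k)\prod_{t\le k}q_t$, which is positive. Taking ratios shows that $q_k$ is the observed conditional law of $X_k$. It also shows that the observed propensity at time $k$ is

$$
N(\bar b_k\mid\bar x_k,\bar b_k)\big/N(\bar b_{k-1}\mid\bar x_{k-1},\bar b_{k-1}),
$$

with denominator 1 at $k=0$. The product of these ratios telescopes to (2). ∎

### A.2 Proof of Theorem 1

For a covariate word $w$, let $S(w,u)=\prod_v\{1-\lambda(v,u)\}$, where $v$ runs over the nonempty prefixes of $w$. For nonempty $w$, let $w^-$ be $w$ without its last entry, and put

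$$
\phi(w,u)=S(w^-,u)\lambda(w,u)=S(w^-,u)-S(w,u).
$$

Summing over the nonempty prefixes $v$ of $w$ gives

$$
S(w,u)=1-\sum_v\phi(v,u).\tag{8}
$$

In a spliced history, each word begins immediately after treatment $j$. For the first word this holds because $A_{-1}=j$. By Assumption 3, the path function is the product of the $\phi(v_i,u)$. Hence (2) gives

$$
\langle v_1,\dots,v_r\rangle=E\Big[\prod_{i:\,v_i\text{ nonempty}}\phi(v_i,U)\Big]\tag{9}
$$

whenever the total length is at most $K+1$.

Now consider the product in (1). Each spell begins immediately after $j$ was received. At every time in a spell except the last, $b_t=1-j$, and therefore $a_t=1-j$. A complete spell thus contributes $\phi(w_i,U)$, and an interrupted spell contributes $S(w_i,U)$.

Substitute (8) for each interrupted spell, expand the product, and apply (9). This yields (4). Under a regime directed toward $j$, only histories with $b_t\in\{a_t,j\}$ have positive probability, so (3) identifies the regime.

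The last assertion concerns the law of covariates and *assigned* treatments under $g_j$, and hence the means $E[Y_k^{g_j}]$. It does not extend to the overridden natural values, for which the full Assumption 3 is used. To prove it, sum (3) over the natural treatments at opioid times. Each such time ends a spell $w$, whose contribution becomes $S(w^-,U)$ whatever the rule at that time. The word $w^-$ contains no opioid time, and neither does any spell that ends in another way. Only opioid-free words then enter (8) and (9). ∎

### A.3 Two Lemmas for Non-Identification

The first lemma is a standard duality argument; compare Bonhomme (2012).

**Lemma 2.** Let $\Phi$ be a finite-dimensional space of bounded functions that contains the constants, and let $f\notin\Phi$ be bounded. There are two probability laws that agree on the expectations of all functions in $\Phi$ but not on that of $f$. If all the functions are polynomials on an open cube, one of the two may be any law with a density bounded away from zero on an open ball.

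*Proof.* Point evaluations span the dual of $\Phi+\mathbb Rf$. Hence some finitely supported signed measure annihilates $\Phi$ but not $f$. Its positive and negative parts have equal mass. Normalizing them gives the two laws.

In the polynomial case, let $B$ be the ball, and let $h$ be the residual of the projection of $f$ onto $\Phi$ in $L^2(B)$. Then $h\ne0$, since polynomials that agree on $B$ are identical. For small $\varepsilon>0$, adding $\varepsilon h1_B$ to the density gives another density. This preserves the expectations in $\Phi$ and changes that of $f$ by $\varepsilon\int_Bh^2>0$. ∎

For fixed covariate kernels, the observed law depends on the law of $U$ only through the expectations of the path functions. We apply Lemma 2 with $\Phi$ equal to their span.

**Lemma 3.** Let $(\bar x_{k-1},\bar b_{k-1})$ be a history with $y_t>0$ exactly when $b_t=1$, and with at least one $b_t=1$. There are positive covariate kernels such that $E[Y_k^{g_0}]$ does not depend on the law of $U$, and $\Delta_k$ is a fixed nonzero multiple of

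$$
E\Big[\prod_{t<k:\,b_t=0}\pi_t(0\mid\bar x_t,\bar b_{t-1},U)\Big].\tag{10}
$$

*Proof.* Make all covariate kernels uniform, except for $q_k$ at the given history. There, choose a positive law with a different mean of $Y_k$. The history has probability zero under $g_0$. Under $g_1$, its probability is $|\mathcal X|^{-k}$ times (10). ∎

### A.4 Proof of Theorem 2

By symmetry, take $j=1$.

*Sufficiency.* If $\mathcal T$ resets at 1, the context of a history ending in $10^n$ is a suffix of $10^n$. It therefore depends only on $n$. Together with $A_{-1}=1$, this gives Assumption 3, and Theorem 1 applies.

For necessity, we find a history for which the product in (10) lies outside $\Phi$. Lemmas 2 and 3 then give all the stated conclusions. A polynomial identity on the open cube extends to its boundary, so it suffices to work on a boundary line.

*Case 1: $\mathcal T$ resets at 1 and $A_{-1}=0$.* Since the tree is nontrivial, the word 1 is a context. Set $\theta_{x,1}=z$ for all $x$, and set all other coordinates to zero. The patient never starts treatment, so every path function is constant in $z$. For $\bar b=10$, the product in (10) is $1-z$. It lies outside $\Phi$.

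*Case 2: $\mathcal T$ does not reset at 1.* Some context has a proper suffix of the form $s=10^n$ with $n\ge0$. By uniqueness of contexts, no suffix of $s$ is a context. Every history ending in $s$ therefore has a context longer than $s$.

Let $e$ be the last entry of $s$, and let $c$ be the context of some history ending in $(1-e)s$. Then $c$ itself ends in $(1-e)s$. In particular, a history ending in $ss$ does not have context $c$.

Set $\theta_{x,c}=z$ for all $x$, and set all other coordinates to zero. We claim that, from any starting history, a path of nonzero probability has at most one decision in context $c$.

Suppose there were two such decisions, and take two consecutive ones. All treatments strictly between them must be 0. At the second decision, the history then ends in $s\,0\,0^i$ or $s\,1\,0^i$ for some $i\ge0$. The first has more than $n$ trailing zeros. The second has exactly $n$ trailing zeros only when $i=n$, in which case it ends in $ss$. Neither has context $c$, which proves the claim.

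Hence every path function, from every starting history, is affine in $z$. This includes the path functions supplied by randomized run-ins.

Now take the treatment word $\bar b=c\,0\,c\,0$. It contains a 1, and at least two of its zeros occur in context $c$. The product in (10) is therefore $(1-z)^r$ with $r\ge2$. This is not affine, so it lies outside $\Phi$. ∎

### A.5 Proofs of Theorem 3 and Corollary 1

*Theorem 3.* The polynomial $f-f^*$ is a linear combination of terms

$$
(1-\alpha_{x_1}\cdots\alpha_{x_r})\,\beta_{x'_1}\cdots\beta_{x'_s},\qquad r\ge1,\quad r+s\le K+1.
$$

By telescoping, such a term equals

$$
\sum_{i=1}^r\alpha_{x_1}\cdots\alpha_{x_{i-1}}(1-\alpha_{x_i})\,\beta_{x'_1}\cdots\beta_{x'_s}.
$$

The $i$th summand is the path function for covariates $(x_1,\dots,x_i,x'_1,\dots,x'_s)$ and treatments $0^{i-1}1^{s+1}$. Its expectation is identified by (2). This proves the first assertion, and sufficiency in the second.

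At $\alpha=\mathbf 1$, every path function is constant in $\beta$. If $f^*$ is not constant, then $f\notin\Phi$, and Lemma 2 gives non-identification. ∎

*Corollary 1.* By Lemma 1, we need the expectations of the products in (1) for $k\le K-1$. These have degree at most $K$.

(i) When $a_0=1$, the product contains the factor $1-\alpha_{x_0}$, so $f^*=0$. Apply Theorem 3 and divide by the observed probability $P(A_0=1)$.

(ii) Every history has positive probability in the trial, so the kernels $q_k$ are identified. In each arm, the argument for (2) applies to the $K$ decisions at times $1,\dots,K$. By Theorem 3, arm 0 identifies $E[f-f^*]$ whenever $\deg f\le K$. In arm 1, each monomial in $\beta$ of degree at most $K$ is the path function of an uninterrupted course. Thus arm 1 identifies $E[f^*]$.

(iii) Hold the covariates at $x$. The treatment sequences 011 and 101 have path functions $\alpha_x(1-\alpha_x)\beta_x$ and $(1-\alpha_x)^2(1-\beta_x)$. The first is $\gamma_x$ times the second, so the ratio of their expectations identifies $\gamma_x$, as in Chamberlain (1985). The definition of $\gamma_x$ also gives

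$$
\beta_x=(1-\alpha_x)\{\beta_x+\gamma_x(1-\beta_x)\}.
$$

Substitute this for one factor in each nonconstant monomial of $f^*$. The result has degree at most $K+1$ and vanishes at $\alpha=\mathbf 1$. Theorem 3 identifies its expectation, and hence $E[f^*]$ and $E[f]$. ∎

### A.6 Proof of Theorem 4

Let $V=e^U$ and $d_t(v)=\sum_{a=0}^J\omega_t(a)v^a$. Define

$$
M_k(r)=E\Big[\frac{V^r}{d_0(V)\cdots d_k(V)}\Big],\qquad 0\le r\le J(k+1).
$$

The integrands are bounded. Equation (5) follows from Assumption 4, and (6) follows from (5) and (2). Multiplying the numerator and denominator in $M_{k-1}(r)$ by $d_k(V)$ gives (7).

It remains to show that these equations determine $M_k$ from $M_{k-1}$. Equation (6) supplies $M_k(s_k),\dots,M_k(s_k+J)$. Since $\omega_k(J)>0$, equation (7) for $r=s_k+1,\dots,Jk$ successively gives all higher values. Since $\omega_k(0)>0$, equation (7) for $r=s_k-1,\dots,0$ successively gives all lower values. Lemma 1 completes the proof. ∎

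### A.7 Proof of Theorem 5

For $\delta\in\mathbb R$, let the index be $\delta$ at time 1 after $b_0=1$, and 0 everywhere else. Use the covariate kernels of Lemma 3 for $\bar b=10$. We show that if $\Delta_2$ is identified for every $\delta$, from some finite follow-up, then $F$ is logistic.

Write $p=F(u)$ and $s=F(u+\delta)$. The product in (10) is $1-s$, so Lemma 2 gives $s\in\Phi$. A factor $s$ or $1-s$ occurs in a path function at most once, and only after a factor $p$. Therefore

$$
s=R_0(p)+p\,s\,R_1(p)
$$

for some polynomials $R_0,R_1$.

The polynomial $1-pR_1(p)$ is nonzero. Thus the continuous map $\rho_\delta(p)=F(F^{-1}(p)+\delta)$ is a rational function on $(0,1)$. So is its inverse $\rho_{-\delta}$. Degrees of rational functions multiply under composition, so $\rho_\delta$ has degree one.

Because $\rho_\delta$ is an increasing bijection of $(0,1)$, it fixes 0 and 1. A rational function of degree one with these properties multiplies the odds by a positive constant. Hence $\operatorname{logit}F(u+\delta)-\operatorname{logit}F(u)$ depends only on $\delta$. It follows that $\operatorname{logit}F(u)-\operatorname{logit}F(0)$ is continuous and additive, and therefore linear. ∎

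### A.8 Proof of Corollary 2

By Theorem 4, it suffices to identify $\eta$ up to an additive constant, which can be absorbed into $U$.

Let the *state* be the last $m$ treatments. Each triple $e=(x,c,a)$ defines an edge from state $c$ to the state reached after treatment $a$. Its weight $p_e(u)$ is the probability of $a$ in state $c$ at covariate value $x$. Call a product of edge weights *balanced* if, counting multiplicities, each state has equally many incoming and outgoing edges.

Fix a covariate value, and let $P(u)$ be the corresponding transition matrix on states. Let $P_c$ be $P$ with row and column $c$ deleted, and put $D_c=\det(I-P_c)$. Since $P$ is irreducible, $P_c$ has spectral radius below one, so $D_c>0$. The permutation expansion writes $D_c$ as a linear combination of balanced products of degree at most $2^m-1$.

We claim that, for every edge $e$ from $c$ to a state $d$, the function $p_eD_c$ is a linear combination of balanced products of degree at most $2^m$, with known coefficients. This is clear if $d=c$.

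If $d\ne c$, note that $(I-P_c)\mathbf 1=(P_{ic})_{i\ne c}$. By Cramer's rule, $D_c$ equals the determinant obtained by replacing column $d$ of $I-P_c$ with this vector. In each product in the expansion of that determinant, one edge leaves each state of some set $R$ with $d\in R$ and $c\notin R$. One edge enters each state of $(R\setminus\{d\})\cup\{c\}$. Adding $e$ balances the product, which proves the claim.

Let $W$ be the weight of a de Bruijn cycle, which visits each of the $2^m$ states once. The product of $W$ with any balanced product is balanced and connected. By Euler's theorem, its edges can be ordered into a closed walk from the baseline state. It is therefore a path function. Consequently, for any edges $e$ and $e'$ leaving $c$ and $c'$,

$$
H(e,e')=E[W\,D_cD_{c'}\,p_e\,p_{e'}]>0
$$

is a known linear combination of values of $G$ at histories of length at most $3\cdot2^m$.

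Finally, the odds ratio between any two decisions does not depend on $u$. Hence

$$
\frac{H\big((x,c,1),(x',c',0)\big)}{H\big((x,c,0),(x',c',1)\big)}=\exp\{\eta(x,c)-\eta(x',c')\}.
$$

This identifies $\eta$ up to a constant. ∎

## References

Aguirregabiria, V. and Carro, J. M. (2021). Identification of average marginal effects in fixed effects dynamic discrete choice models. arXiv:2107.06141.

Bonhomme, S. (2012). Functional differencing. *Econometrica* 80, 1337–1385.

Brookhart, M. A., Wang, P. S., Solomon, D. H. and Schneeweiss, S. (2006). Evaluating short-term drug effects using a physician-specific prescribing preference as an instrumental variable. *Epidemiology* 17, 268–275.

Browning, M. and Carro, J. M. (2014). Dynamic binary outcome models with maximal heterogeneity. *Journal of Econometrics* 178, 805–823.

Bühlmann, P. and Wyner, A. J. (1999). Variable length Markov chains. *Annals of Statistics* 27, 480–513.

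Chamberlain, G. (1985). Heterogeneity, omitted variable bias, and duration dependence. In *Longitudinal Analysis of Labor Market Data*. Cambridge University Press.

Chamberlain, G. (2010). Binary response models for panel data: identification and information. *Econometrica* 78, 159–168.

Chernozhukov, V., Fernández-Val, I., Hahn, J. and Newey, W. (2013). Average and quantile effects in nonseparable panel models. *Econometrica* 81, 535–580.

Dano, K. (2023). Transition probabilities and moment restrictions in dynamic fixed effects logit models. arXiv:2303.00083.

Diaconis, P. and Freedman, D. (1980). De Finetti's theorem for Markov chains. *Annals of Probability* 8, 115–130.

Díaz, I., Williams, N., Hoffman, K. L. and Schenck, E. J. (2023). Nonparametric causal effects based on longitudinal modified treatment policies. *Journal of the American Statistical Association* 118, 846–857.

Díaz, I., Williams, N. T., Morzywołek, P. and Rudolph, K. E. (2026). Modified treatment policies that depend on the sequence of natural treatment values. arXiv:2605.24167.

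Dobronyi, C., Gu, J. and Kim, K. (2021). Identification of dynamic panel logit models with fixed effects. arXiv:2104.04590.

Heckman, J. J. (1981). Heterogeneity and state dependence. In *Studies in Labor Markets*. University of Chicago Press.

Honoré, B. E. and Weidner, M. (2020). Moment conditions for dynamic panel logit models with fixed effects. arXiv:2005.05942.

Laurendeau, J. D., Sarvet, L. and Stensrud, M. J. (2026). Optimal sequential decision-making with initiation regimes. arXiv:2609.29844.

Richardson, T. S. and Robins, J. M. (2013). Single world intervention graphs (SWIGs). Working Paper 128, Center for Statistics and the Social Sciences, University of Washington.

Sani, N., Lee, J. J. R. and Shpitser, I. (2020). Identification and estimation of causal effects defined by shift interventions. *Proceedings of Machine Learning Research* 124, 949–958.

Stoltenberg, C., Janvin, M., Stensrud, M. J., Rosseland, L. A. and Gran, J. M. (2025). Add-on regimes and their relevance for quantifying the effects of opioid-sparing treatments. arXiv:2508.13848.

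Young, J. G., Hernán, M. A. and Robins, J. M. (2014). Identification, estimation and approximation of risk under interventions that depend on the natural value of treatment using observational data. *Epidemiologic Methods* 3, 1–19.
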